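# The Convergence Rate of Localized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LocBoost algorithm of Meir, El-Yaniv and Ben-David grows a mixture of experts by greedily laying one gated expert over the current model. We ask how quickly it recovers a model that it could itself have built in $k$ rounds. For Gaussian gates and bounded experts, we show that the worst-case excess log-loss after $T$ rounds has the exact order
$$(\log T/T)^{1/(2^{k-1}-1)}$$
for every $k\ge2$. The upper bound holds for every input distribution, in every dimension, and for every class of gates that contains the constants and is closed under products. The lower bound holds for every greedy run. Thus the $O(1/T)$ rate known for constant mixing weights fails already for two experts, and each further expert more than halves the exponent. Flipping the labels at random restores the rate $O(1/T)$.

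## 1 INTRODUCTION

A basic fact about mixture models is that they can be fitted one component at a time. If the mixing weights are constants and the likelihood ratios are bounded, then $T$ greedy steps come within $O(1/T)$ of the best mixture of any size (Li and Barron [4], Zhang [12]). This gives a theoretical basis for staged, boosting-like procedures such as that of [5].

Meir, El-Yaniv and Ben-David [6] made the mixing weights depend on the input. Their LocBoost algorithm updates an estimate of $\mathbf P(Y=1\mid x)$ by
$$P_t(x)=(1-\gamma_t(x))P_{t-1}(x)+\gamma_t(x)p_t(x),\tag{1}$$
where the gate $\gamma_t$ and the expert $p_t$ are chosen to maximize the likelihood. They implement it with Gaussian gates and logistic experts. They also state, without proof and under unspecified regularity conditions on the experts, that the $O(1/T)$ guarantee carries over.

There is a new difficulty, however. Updates of the form (1) do not commute, and a new expert can only be placed on top of the old ones. To repair a region that should have been treated first, the algorithm may have to spoil regions that are already correct. This suggests a basic test. *If the labels come from a model that $k$ updates can build, does LocBoost find it, and in how many rounds?*

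We show that it does. For fixed $k$, the worst-case number of rounds needed to reach excess loss $\epsilon$ is of the order
$$\epsilon^{-(2^{k-1}-1)}\log(1/\epsilon).$$
Both the exponent and the logarithm are necessary, for Gaussian gates and logistic experts with values in $[1/4,3/4]$. The slowdown has a simple remedy. If each label is flipped with probability $1/3$, and the flipping is inverted at the end, then $O(9^k/\epsilon)$ rounds suffice. For arbitrary labels, on the other hand, there is no dimension-free rate at all. In particular, the bound stated in [6] does not hold with a constant independent of the sample and the dimension.

To our knowledge, these are the first rates at which a greedy procedure approaches a target mixture of this form. The closest algorithms are the list-update methods of multi-group learning [2, 10] and their fractional versions [11], which apply (1) with indicator gates. Their guarantees compare the output with a single expert on each group. Statistical analyses of mixtures of experts, such as [3, 7], concern global estimators or aggregation schemes. Exponents produced by repeated squaring are familiar from Sturm's error bounds for semidefinite systems [8], and from the resulting rates for alternating projections [1]. Our Lemma 2 is an error bound of the same type, though we do not use those results.

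Section 2 proves the upper bound and Section 3 the matching lower bound. Section 4 treats label flipping and shows that two of our assumptions cannot be dropped. Section 5 lists some open questions.

## 2 AN UPPER BOUND FOR MULTIPLICATIVE GATES

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $\eta(x)=\mathbf P_D(Y=1\mid X=x)$. Fix $0<b<1/2$. A *model* is a measurable function $P:\mathcal X\to[b,1-b]$. Its excess log-loss is
$$L(P)=\mathbb E\,\mathrm{kl}(\eta(X),P(X)),$$
where $\mathrm{kl}$ is the binary Kullback-Leibler divergence. We are given a class $\mathcal Q$ of models, called *experts*, and a class $\Gamma$ of measurable functions $\mathcal X\to[0,1]$, called *gates*.

**Definition 1** *The class $\Gamma$ is* multiplicative *if it contains all constants in $[0,1]$ and is closed under products.*

The main example is the class of Gaussian gates
$$\Gamma_d=\{c\,e^{-s\|x-\mu\|^2}:\ 0\le c\le1,\ s\ge0,\ \mu\in\mathbb R^d\}.$$
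The Gaussians in [6] have height one. Up to limits, they yield all of $\Gamma_d$ once their centers may move along one extra coordinate on which the data are constant. Other examples are the scaled indicators of boxes, of conjunctions, or of convex sets. We assume that $\Gamma$ is multiplicative unless stated otherwise.

**Definition 2** *The best available gain at a model $P$ is*
$$\Delta(P)=\sup_{\gamma\in\Gamma,\ q\in\mathcal Q}\big[L(P)-L((1-\gamma)P+\gamma q)\big].$$
*A* run *is a sequence of updates (1), starting at $P_0=1/2$, in which $L(P_{t-1})-L(P_t)\ge\frac12\Delta(P_{t-1})$ for every $t$.*

This includes the exact maximization proposed in [6]. Runs exist even when the supremum is not attained.

**Definition 3** *A $k$-*cascade *is a model of the form*
$$\sum_{j=1}^k g_jq_j\prod_{i<j}(1-g_i),\qquad g_j\in\Gamma,\quad q_j\in\mathcal Q,\quad g_k=1.$$

A cascade is produced by the $k$ updates $(g_k,q_k),\dots,(g_1,q_1)$, in this order. Throughout, $k\ge2$ and
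$$\kappa=2^{k-1}-1.$$

In this section $\lesssim$ and $\asymp$ hide constants that depend only on $b$. For a given model $P$, write
$$r=\eta-P,\qquad \langle u,v\rangle=\mathbb E\,\frac{uv}{P(1-P)},\qquad \|v\|^2=\langle v,v\rangle.$$
Comparison with the $\chi^2$ divergence gives $L(P)\le\|r\|^2$. On $[b,1-b]$, the second derivative of $\mathrm{kl}(\eta,\cdot)$ lies between $1$ and $b^{-2}$. Hence $L(P)\asymp\mathbb E r^2$ whenever $\eta$ is a model.

**Lemma 1** *Let $P$ be a model and $\Delta=\Delta(P)$. For every gate $\gamma$ and expert $q$, the function $v=\gamma(q-P)$ satisfies*
$$\langle r,v\rangle\lesssim\Delta+\sqrt\Delta\,\|v\|\lesssim\sqrt\Delta.$$

**Proof** For $0<c\le1$ the function $c\gamma$ is a gate. Taylor's theorem gives
$$\Delta\ge L(P)-L(P+cv)\ge c\langle r,v\rangle-b^{-2}c^2\|v\|^2.$$
Divide by $c$ and optimize over $c$ to get the first inequality. The second holds because $\Delta\lesssim1$ and $\|v\|\lesssim1$. ■

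**Lemma 2** *There is a constant $C_1=C_1(b)$ with the following property. If $\eta$ is a $k$-cascade, $P$ is a model with $L(P)>0$, and $\lambda=L(P)/(C_1k^2)$, then $\lambda\le1/e$ and*
$$\Delta(P)\ge\frac{\lambda^{\kappa+1}}{(\kappa+1)\log(1/\lambda)}.$$

**Proof** We lower the gates of $\eta$ slightly and expand in geometric series. This expresses a reweighted residual, up to a small bias, as a nonnegative combination of available updates.

Since $L(P)\lesssim1$, we have $\lambda\le1/e$ for large $C_1$. No implied constant below depends on $C_1$. For $j<k$ set
$$\epsilon_j=\lambda^{2^{k-1-j}},\qquad\text{so that}\qquad\prod_{j<i<k}\epsilon_i=\epsilon_j/\lambda.$$
Write $\epsilon=\epsilon_1$, and note that $\epsilon^2=\lambda^{\kappa+1}$. If the claim fails, then
$$\Delta\le\Delta\log(1/\epsilon)\le\epsilon^2.\tag{2}$$

Let $\tilde g_j=(1-\epsilon_j)g_j$ for $j<k$, and $\tilde g_k=1$. Let $\tilde\eta$ be the cascade with these gates and the same experts as $\eta$. Define
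$$A_j=\prod_{j\le i<k}(1-\tilde g_i)^{-1},\qquad A=A_1,\qquad S=\langle r,Ar\rangle.$$
Then $1\le A_j\le A$, and $A_j\le\lambda/\epsilon_j^2$ for $j<k$. Since $\prod_{i<j}(1-\tilde g_i)=A_j/A$, we have
$$A(\tilde\eta-P)=\sum_{j=1}^k\tilde g_jA_j(q_j-P).\tag{3}$$
Replacing $g_j$ by $\tilde g_j$ for $j=1,\dots,k-1$ in turn shows that $|\tilde\eta-\eta|\le\sum_{j<k}\epsilon_jA_j/A$. Hence
$$\sqrt A\,|\tilde\eta-\eta|\le\sum_{j<k}\epsilon_j\sqrt{A_j}\le k\sqrt\lambda,$$
and the Cauchy-Schwarz inequality gives
$$\langle r,A(\tilde\eta-P)\rangle\ge S-O(k\sqrt{\lambda S}).\tag{4}$$

We now bound the inner product of $r$ with each term of (3). For $j\ge2$, geometric series express $A_j$ as a nonnegative combination of products of the $g_i$. These products are gates, and the coefficients sum to at most $\prod_{1<i<k}\epsilon_i^{-1}=\lambda/\epsilon$. By Lemma 1 and (2), each term with $j\ge2$ contributes at most $O(\sqrt\Delta\,\lambda/\epsilon)=O(\lambda)$.

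For $j=1$, write $g=g_1$ and $\rho=1-\epsilon$, and let $A_2=\sum_ic_i\gamma_i$ be the expansion just described. Then
$$\tilde g_1A_1=\sum_i\sum_{n\ge1}c_i\rho^n\,\gamma_ig^n,\qquad\sum_{i,n}c_i\rho^n\le\lambda/\epsilon^2.$$
Moreover $|q_1-P|\le|r|+(1-g)$. By Lemma 1, the contribution of this term is at most a constant times
$$\sum_{i,n}c_i\rho^n\Big(\Delta+\sqrt\Delta\,\|\gamma_ig^nr\|+\sqrt\Delta\,\|g^n(1-g)\|\Big).$$
By (2), the first part of this sum is at most $\lambda$. The second is at most $\sqrt{\lambda S}$, by Cauchy-Schwarz and the inequality $\sum_{i,n}c_i\rho^n(\gamma_ig^n)^2\le A$. For the third, use $\sum_n ng^{2n}(1-g)^2\le1$ to obtain
$$\sum_n\rho^n\|g^n(1-g)\|\le\Big(\sum_n\frac{\rho^{2n}}n\Big)^{1/2}\Big(\sum_nn\|g^n(1-g)\|^2\Big)^{1/2}\lesssim\sqrt{\log(1/\epsilon)}.$$
The third part is therefore $O\big((\lambda/\epsilon)\sqrt{\Delta\log(1/\epsilon)}\big)=O(\lambda)$.

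Together with (4), these bounds give $S\lesssim k\lambda+k\sqrt{\lambda S}$. Thus $L(P)\le S\lesssim k^2\lambda=L(P)/C_1$, which is false for large $C_1$. ■

**Theorem 1** *Let $\Gamma$ be multiplicative and let $\eta$ be a $k$-cascade. For every distribution of $X$, every run, and every $T\ge2$,*
$$L(P_T)\le Ck^2\left(\frac{\log T}{T}\right)^{1/(2^{k-1}-1)},$$
*where $C$ depends only on $b$.*

**Proof** The sequence $\lambda_t=L(P_t)/(C_1k^2)$ is nonincreasing. We may assume that $\lambda_T>T^{-1/\kappa}$, so that $\log(1/\lambda_t)\le(\log T)/\kappa$ for $t\le T$. For $t<T$, convexity and Lemma 2 give
$$\lambda_{t+1}^{-\kappa}-\lambda_t^{-\kappa}\ge\frac{\kappa(\lambda_t-\lambda_{t+1})}{\lambda_t^{\kappa+1}}\ge\frac{\kappa^2}{2C_1k^2(\kappa+1)\log T}\ge\frac1{16C_1\log T}.$$
The last step uses $\kappa\ge k^2/4$. Summing over $t$ proves the claim. ■

## 3 A MATCHING LOWER BOUND

We work on the unit ball of $\mathbb R^d$, with the gates $\Gamma_d$ and the logistic experts
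$$\mathcal Q_d=\{\sigma(w_0+w\cdot x):\ |w_0|+\|w\|\le\log3\},\qquad\sigma(u)=(1+e^{-u})^{-1}.$$
These take values in $[1/4,3/4]$ and include every constant in that interval. Norms in this section are Euclidean, and implied constants depend only on $k$.

The hard inputs lie on concentric shells whose targets alternate between $1/4$ and $3/4$. In high dimension, a Gaussian that covers a noticeable part of a shell also covers everything on the smaller shells. A small correction to one shell gains in proportion to the square of its error. It loses in proportion to the first power of the error on the next shell inside. The required accuracy is therefore squared from shell to shell.

We first analyze a finite system that describes the limit $d\to\infty$. It is convenient to use the coordinate $z=2(P-1/4)\in[0,1]$ for models, experts and targets. Put $a_j=0$ for odd $j$ and $a_j=1$ for even $j$.

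**Definition 4** *Let $M$ be a positive integer and $\delta=4^{-5M}$. A* nested system *has $k$ levels. Level $1$ consists of $M$ equally likely points $x_1,\dots,x_M$, and each level $j\ge2$ is a single point, denoted by $j$. Level $k$ has probability $\delta$, and the other levels share the rest equally. The target is $a_j$ at $j\ge2$, and $s_\ell=1-\exp(-4^{\ell-2M})$ at $x_\ell$. The experts are the constants $a\in[0,1]$. The gates form a multiplicative class with the following properties.*

- *(N1) Every gate satisfies $\gamma(x_\ell)\ge\gamma(2)\ge\dots\ge\gamma(k)$ for all $\ell$.*
- *(N2) Every gate satisfies $\sum_{\ell\ge i}4^\ell\gamma(x_\ell)\le5\max_{\ell\ge i}4^\ell\gamma(x_\ell)$ for all $i\le M$.*
- *(N3) The class contains the indicator of each $x_\ell$, the indicator $I_j$ of levels $1,\dots,j$ for each $j$, and the function $g_1$ that equals $1-s_\ell$ at $x_\ell$ and vanishes on the other levels.*

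The target is the $k$-cascade with gates $g_1,I_2,\dots,I_k$ and experts $a_1,\dots,a_k$.

Assume from now on that $M\ge M_0(k)$ is large, and fix a run. Let $\bar z_t(j)$ and $v_t(j)$ be the means over level $j$ of $z_t$ and of $|z_t-z_{t-1}|$, respectively. If round $t$ uses the expert $a$, then (N1) gives
$$v_t(i)\ge\gamma_t(j)\,|a-\bar z_{t-1}(i)|\qquad(i\le j,\ j\ge2).\tag{5}$$
Choose a small power of two $\lambda_0=\lambda_0(k)$ such that
$$L(P_t)\le\lambda_0\quad\text{implies}\quad|\bar z_t(j)-a_j|\le1/8\ \text{ for all }j<k.\tag{6}$$

**Lemma 3** *Consider $n$ consecutive rounds that start from a model with loss at most $\lambda\le\lambda_0$. Let $V_j$ be the sum of $v_t(j)$ over these rounds. Then*
$$V_{k-1}\lesssim(N\lambda^\kappa)^{1/(\kappa+1)}+\sqrt\lambda$$
*with $N=n$. If $\lambda\le2\delta$, the same bound holds with $N=n/M$.*

**Proof** Write $\Delta_t=\Delta(P_{t-1})$. By the definition of a run, $\sum_t\Delta_t\le2\lambda$.

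Halving the gate of round $t$ produces the midpoint of $P_{t-1}$ and $P_t$. Since $L$ is strongly convex and $L(P_t)\le L(P_{t-1})$, it follows that
$$\mathbb E(z_t-z_{t-1})^2\lesssim\Delta_t.\tag{7}$$
On each level $j<k$, the mean of $z$ stays within $O(\sqrt\lambda)$ of the mean target. So if $V_j'$ is the part of $V_j$ due to movements in one fixed direction, then
$$V_j\le2V_j'+O(\sqrt\lambda).\tag{8}$$

*The first level.* By (7), $V_1\lesssim\sum_t\sqrt{\Delta_t}\lesssim\sqrt{n\lambda}$.

Suppose now that $\lambda\le2\delta$. The error at each $x_\ell$ is then $O(\sqrt{M\delta})=o(4^{-2M})$, so throughout these rounds
$$\tfrac34\,4^{\ell-2M}\le z(x_\ell)\le\tfrac54\,4^{\ell-2M}.$$
A round with gate $\gamma$ and expert $a$ moves $z(x_\ell)$ downward by $u_\ell=\gamma(x_\ell)(z(x_\ell)-a)_+$. Unless all $u_\ell$ vanish, there is a first index $i$ with $z(x_i)>a$. For $\ell>i$ we have $u_\ell\asymp4^{\ell-2M}\gamma(x_\ell)$. Hence (N2) and (7) give
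$$\sum_\ell u_\ell\lesssim\max_\ell u_\ell\lesssim\sqrt{M\Delta_t}.$$
Divide by $M$, sum over $t$, and apply (8). In both cases of the lemma we obtain
$$V_1\lesssim\sqrt{N\lambda}+\sqrt\lambda.\tag{9}$$

*Passing to the next level.* Since $\gamma_tI_j$ is a gate, round $t$ lowers the loss on levels $1,\dots,j$ by at most $\Delta_t$. This partial loss lies in $[0,\lambda]$, so its total variation over the $n$ rounds is at most $5\lambda$. The loss on a single level therefore has total variation at most $10\lambda$.

Fix $2\le j<k$, and let $\xi_t=|z_t(j)-a_j|$ and $u_t=(\xi_{t-1}-\xi_t)_+$. Because $a_j$ is an endpoint of $[0,1]$, the numbers $u_t$ are exactly the movements in one fixed direction, and
$$u_t\le\gamma_t(j)\,\xi_{t-1}.$$
The loss on level $j$ is a convex function of $\xi$ that vanishes at $0$ and is of order $\xi^2$. A round with $u_t>0$ thus lowers it by at least a constant times $u_t\xi_{t-1}$. It follows that $\sum_tu_t\xi_{t-1}\lesssim\lambda$. With $G=\sum_t\gamma_t(j)$, we get
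$$\sum_tu_t\le\sum_t\sqrt{\gamma_t(j)}\,\sqrt{u_t\xi_{t-1}}\lesssim\sqrt{G\lambda}.$$

By (6), the means on levels $j-1$ and $j$ always differ by at least $3/4$. Hence (5) gives $G\lesssim V_{j-1}+V_j$. By (8), $V_j\lesssim\sqrt{\lambda(V_{j-1}+V_j)}+\sqrt\lambda$, and therefore
$$V_j\lesssim\sqrt{\lambda V_{j-1}}+\sqrt\lambda.$$
Induction from (9) gives $V_j\lesssim\lambda(N/\lambda)^{2^{-j}}+\sqrt\lambda$ for all $j<k$. The claim is the case $j=k-1$. ■

The next lemma will show that the early part of the run is too short to correct level $k$.

**Lemma 4** *In a nested system, every model $P$ with $L=L(P)\ge2\delta$ satisfies $\Delta(P)\gtrsim L^\kappa/\log(e/L)$.*

**Proof** Since $\mathrm{kl}\le1$ on $[1/4,3/4]^2$, we have $L\le1$, and level $k$ contributes at most $\delta$. So levels $1,\dots,k-1$ contribute at least $L/2$. Any update can be confined to these levels by multiplying its gate by $I_{k-1}$.

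If $k\ge3$, the target on these levels is a $(k-1)$-cascade. Apply Lemma 2 to the conditional distribution on them, and use $2^{k-2}\le\kappa$.

If $k=2$, the gate $I_1$ with the expert $0$ reduces the loss on level $1$ to $O(4^{-2M})$. This gives $\Delta\ge L/4$ when $L\ge4^{-M}$. Otherwise $M\le\log(1/L)$, and correcting the worst single point $x_\ell$ gains at least $L/(2M)$. ■

**Lemma 5** *In a nested system, every run satisfies $L(P_T)\gtrsim\delta$ for all $T\le M\delta^{-\kappa}$.*

**Proof** For $\lambda=1,\frac12,\frac14,\dots,4\delta$, group together the rounds that start from a loss in $(\lambda/2,\lambda]$. By Lemma 4, such a group has $O(\lambda^{1-\kappa}\log(e/\lambda))$ rounds. In particular, only $O(1)$ rounds start from a loss above $\lambda_0$.

For $\lambda\le\lambda_0$, Lemma 3 bounds the sum of $v_t(k-1)$ over the group by $O\big((\lambda\log(e/\lambda))^{1/(\kappa+1)}\big)$. These bounds sum to $O(1)$. The remaining rounds start from a loss of at most $2\delta$, and the second case of Lemma 3 applies to them with $N\le\delta^{-\kappa}$. Altogether,
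$$\sum_{t\le T}v_t(k-1)\lesssim1.\tag{10}$$

Fix a small absolute constant $\epsilon_0\le1/8$, and call a round *active* if its expert is within $\epsilon_0$ of $a_k$. An active round has $\gamma_t(k)\le1-\epsilon_0$. Otherwise, by (N1), all values of $z_t$ would be within $2\epsilon_0$ of $a_k$. At least half of the levels $j<k$ have $a_j\ne a_k$, and $\frac12\mathrm{kl}(\frac14,\frac34)>0.27$. For small $\epsilon_0$ and large $M$ the loss would then exceed $0.2$. This is impossible, since $L(P_0)\le\mathrm{kl}(\frac14,\frac12)<0.14$.

Let $\zeta_t=\min(|z_t(k)-a_k|,\epsilon_0)$, so that $\zeta_0=\epsilon_0$. An inactive round cannot decrease $\zeta_t$. An active round multiplies it by at least $1-\gamma_t(k)\ge e^{-\gamma_t(k)/\epsilon_0}$. By (5) and (6), every active round that starts from a loss of at most $\lambda_0$ has $\gamma_t(k)\le2v_t(k-1)$. Consequently, for every $T$,
$$\zeta_T\gtrsim\exp\Big(-\frac2{\epsilon_0}\sum_{t\le T}v_t(k-1)\Big).\tag{11}$$
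Since $L(P_T)\gtrsim\delta\zeta_T^2$, the claim follows from (10). ■

**Theorem 2** *For every $k\ge2$ there is a constant $c_k>0$ with the following property. For every $T\ge2$ there are a dimension $d$, a finitely supported input distribution on the unit ball, and a $k$-cascade $\eta$ over $\Gamma_d$ and $\mathcal Q_d$, such that every run satisfies*
$$L(P_T)\ge c_k\left(\frac{\log T}T\right)^{1/(2^{k-1}-1)}.$$

**Proof** Take the smallest $M\ge M_0$ with $M4^{5\kappa M}\ge T$. Then $\delta\gtrsim(\log T/T)^{1/\kappa}$. We keep $M$ and $T$ fixed and let $d\to\infty$.

*The instance.* Put $R_j=d^{\,j-k}$. Level $1$ consists of the points $x_\ell=2^{\ell-2M}R_1e_1$. Level $j\ge2$ consists of the $d$ equally likely points $R_je_1,\dots,R_je_d$. The levels have the probabilities given in Definition 4. Let $\eta$ be the cascade with the constant experts $1/4,3/4,1/4,\dots$ and the gates
$$g_1=e^{-\|x\|^2/R_1^2},\qquad g_j=e^{-\|x\|^2/(dR_j^2)}\quad(1<j<k).$$

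Say that $[0,1]$-valued functions $f_d$ *converge* to a function $f$ on $\{x_1,\dots,x_M,2,\dots,k\}$ if $f_d(x_\ell)\to f(x_\ell)$ for each $\ell$, and the mean of $|f_d-f(j)|$ over level $j$ tends to zero for each $j\ge2$. This convergence respects products and the update (1). The targets converge to the target of Definition 4, and convergence of models implies convergence of their losses.

*Limits of experts.* On each level, the mean of $|w\cdot x|$ is at most $\|w\|/\sqrt d$. So every sequence of experts has a subsequence that converges to a constant.

*Limits of gates.* Write a gate as $\gamma(x)=c\exp(-\|\sqrt s\,x-u\|^2)$, and set
$$\rho_j=\sqrt s\,R_j,\qquad\bar\gamma_j=c\exp(-\rho_j^2-\|u\|^2).$$
The function $y\mapsto e^{-\|y\|^2}$ is $1$-Lipschitz on $\mathbb R^2$. Comparing its values at $(\rho_j-u_i,0)$ and $(\rho_j,u_i)$ gives
$$|\gamma(R_je_i)-\bar\gamma_j|\le\sqrt2\,|u_i|\,e^{u_i^2-\|u\|^2}.$$
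All but at most one index satisfy $u_i^2\le\|u\|^2/2$. Therefore
$$\frac1d\sum_{i=1}^d(\gamma(R_je_i)-\bar\gamma_j)^2\le\frac{1+2\|u\|^2e^{-\|u\|^2}}d\le\frac2d.$$
So every sequence of gates has a convergent subsequence.

Clearly $\bar\gamma_2\ge\dots\ge\bar\gamma_k$. Also
$$\|\sqrt s\,x_\ell-u\|^2\le(\rho_2/d+\|u\|)^2\le(1+d^{-2})(\rho_2^2+\|u\|^2),$$
which implies $\gamma(x_\ell)\ge\bar\gamma_2-d^{-2}$. Thus every limit of gates satisfies (N1).

For a nonzero Gaussian gate, let $\tau_\ell=\gamma(x_{\ell+1})/\gamma(x_\ell)$. The $x_\ell$ lie on a line with doubling gaps, so log-concavity gives $\tau_{\ell+1}\le\tau_\ell^2$. Starting from any index, the sequence $4^\ell\gamma(x_\ell)$ at least doubles at each step until the first $\ell$ with $\tau_\ell<1/2$. From index $\ell+2$ onward, it shrinks by a factor of at least $4$ at each step. Its sum is thus at most $2+1+\frac43<5$ times its maximum. This proves (N2), which is preserved by limits.

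The gates required in (N3) are the limits of sufficiently narrow Gaussians at $x_\ell$, of $e^{-\|x\|^2/(dR_j^2)}$, and of $g_1$.

*Limits of runs.* Let $c\delta$ be the lower bound of Lemma 5. Suppose that for every large $d$ some run has $L(P_T)<c\delta/2$. Pass to a subsequence along which its $T$ gates and $T$ experts converge. Let $\Gamma^*$ be the set of all limits of Gaussian gates along this subsequence. It is multiplicative and satisfies (N1)–(N3), so it defines a nested system.

For each $\gamma\in\Gamma^*$ and each constant expert $q$, the inequality
$$L(P_{t-1})-L(P_t)\ge\tfrac12\big[L(P_{t-1})-L((1-\gamma)P_{t-1}+\gamma q)\big]$$
holds in the limit, since it holds for the Gaussians that converge to $\gamma$. The limiting models therefore form the first $T$ rounds of a run, with $L(P_T)\le c\delta/2$. This contradicts Lemma 5. ■

**Remark 1** The instance in Theorem 2 depends on $T$. For general multiplicative gates, the exponent is already attained on one fixed finite space: every infinite run in a nested system has $\limsup_T T^{1/\kappa}L(P_T)>0$. Suppose instead that $L(P_T)=o(T^{-1/\kappa})$. Then $o(\lambda^{-\kappa})$ rounds start from a loss in $(\lambda/2,\lambda]$. By Lemma 3, they contribute $o(1)$ to $\sum_tv_t(k-1)$ as $\lambda\to0$. When the loss first drops to $2^{-i}$ or below, (11) gives $\zeta_T\ge e^{-o(i)}$. This contradicts $\delta\zeta_T^2\lesssim2^{-i}$.

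## 4 LABEL NOISE AND THE ROLE OF THE ASSUMPTIONS

In Section 3 the target lies at the edge of the range of the experts, so no expert can overcorrect an error. Label noise moves the target inward. Let $L^\sharp$ be the excess log-loss when each label is flipped with probability $1/3$, that is, with $\eta$ replaced by $\eta^\sharp=(1+\eta)/3$. Equivalently, each example gets weight $2/3$ and its flipped copy gets weight $1/3$. This is the device known as label smoothing [9].

**Theorem 3** *Let $\Gamma$ be multiplicative, let $\mathcal Q$ be closed under $q\mapsto1-q$, and let $\eta$ be a $k$-cascade. Let $(P_t)$ be a run for $L^\sharp$, and let $\hat P_T$ be $3P_T-1$ clipped to $[b,1-b]$. Then*
$$L(\hat P_T)\le C\,9^k/T,$$
*where $C$ depends only on $b$.*

**Proof** Say that a function $F$ has *weight* $K$ if there are countably many gates $\gamma_i$, experts $q_i$ and coefficients $c_i\ge0$ such that
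$$\sum_ic_i\le K,\qquad A:=\sum_ic_i\gamma_i\ge1,\qquad AF=\sum_ic_i\gamma_iq_i.$$
Thus $F$ is a normalized mixture, of the kind studied in Section 2 of [6]. By the symmetry of $\mathcal Q$, the function $1-F$ has the same weight, with the same $A$.

We claim that $\eta^\sharp$ has weight $3^{k-1}$. For a single expert, $q^\sharp=\frac23q+\frac13(1-q)$ has weight $1$. Now let $f=gq+(1-g)f'$, and suppose that $F'=(f')^\sharp$ has weight $K$, with denominator $A'$. The function $F=f^\sharp$ satisfies
$$F=(1-\tfrac23g)F'+\tfrac13gq+\tfrac13g(1-F').$$
Put $H=\frac13g/(1-\frac23g)$, which is a convex combination of the powers of $g$. With $A=A'/(1-\frac23g)$, we have
$$A=A'+HA'+HA',\qquad AF=A'F'+HA'q+HA'(1-F').$$
Each of the three terms has coefficient sum at most $K$. So $F$ has weight $3K$, and the claim follows by induction.

Now apply Lemma 1 to $L^\sharp$, with $r=\eta^\sharp-P$ and the representation just obtained:
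$$L^\sharp(P)\le\langle r,Ar\rangle=\sum_ic_i\langle r,\gamma_i(q_i-P)\rangle\lesssim3^k\sqrt{\Delta(P)}.$$
As long as the loss is positive, each round therefore increases $1/L^\sharp$ by at least a constant times $9^{-k}$. Hence $L^\sharp(P_T)\lesssim9^k/T$. Finally, $|\hat P_T-\eta|\le3|P_T-\eta^\sharp|$, and both losses are comparable to the corresponding mean squared errors. ■

The class $\mathcal Q_d$ is closed under $q\mapsto1-q$, so Theorem 3 applies to the instances of Theorem 2.

We next show that some assumption on $\eta$ is needed in Theorem 1. The result covers every sequence of updates that never decreases the likelihood. It therefore includes the generalized EM implementation of [6].

**Proposition 1** *For every $T$ there are a dimension $d$ and a sample with the following property. Starting from $P_0=1/2$, any $T$ updates over $\Gamma_d$ and $\mathcal Q_d$ that never decrease the likelihood end with an average log-likelihood at least $0.08$ below that of some $2$-cascade.*

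**Proof** Take $4d$ copies of the origin with label $+1$, and the points $e_1,\dots,e_d$ with label $-1$. The cascade with gate $e^{-d\|x\|^2}$ and experts $3/4,1/4$ has loss tending to $\log\frac43$.

As in Theorem 2, any sequence of $T$-round trajectories has a subsequential limit as $d\to\infty$. In the limit, a model is a pair $(u,v)$ giving its values at the origin and on the shell. Its loss is $-\frac45\log u-\frac15\log(1-v)$. The experts are constants $q$, and each gate is at least as large at the origin as on the shell.

We claim that $u\ge v\ge1/2$ throughout. This holds initially, and it is preserved by an update with $q\ge v$. An update with $q<v$ lowers $u$ by some $\epsilon\ge0$ and lowers $v$ by at most $\epsilon$. It raises the loss by at least $(\frac45\cdot\frac43-\frac15\cdot4)\epsilon=\frac4{15}\epsilon$, which forces $\epsilon=0$.

The limiting gap is therefore at least $\frac15\log\frac32>0.08$. So the claim holds for all large $d$. ■

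Closure under products cannot be dropped either.

**Proposition 2** *Let $X$ be uniform on $\{0,\frac12,1\}$. Let the gates be the functions $c$ and $cx$ for $0\le c\le1$, and let the experts be the constants in $[1/4,3/4]$. For the $2$-cascade $\eta(x)=\frac14+\frac x2$, no run satisfies $L(P_t)\to0$.*

**Proof** Use the coordinate $z$ of Section 3, and suppose that $z_t(x)\to x$. Let $h=z(1)-z(\frac12)$, which tends to $1/2$. A constant gate $c$ changes $h$ by $-ch$. The gate $cx$ with an expert $a\le1$ changes it by $\frac c2(a+z(\frac12)-2z(1))$.

So for large $t$, round $t$ lowers $h$ by at least $c_t/5$, and hence $\sum_tc_t<\infty$. Since $z_t(0)\ge(1-c_t)z_{t-1}(0)$, the value $z_t(0)$ can tend to zero only by vanishing at some finite time. The first time this happens, $z_t$ vanishes identically. By symmetry and strict convexity, that model has a larger loss than $P_0$, a contradiction. ■

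## 5 DISCUSSION

We have determined the worst-case rate at which LocBoost recovers its own models, up to a factor that depends only on the number of experts and their range. Greedy fitting remains consistent when the mixing weights are local, provided that the gates are multiplicative. The exponent of convergence, however, falls from $1$ to $1/(2^{k-1}-1)$. Label smoothing turns every cascade into a normalized mixture and brings the exponent back to $1$.

Some questions remain. First, we do not know whether the constant in Theorem 3 must grow exponentially with $k$. Second, Theorem 2 lets the dimension grow with $T$, and the rate for Gaussian gates in a fixed dimension is open. Third, our upper bounds concern the loss under $D$ itself. A finite-sample version would have to combine them with estimation bounds and a stopping rule, since Proposition 1 excludes a dimension-free guarantee for arbitrary samples. Finally, it would be useful to know how the exponent changes when several experts are added jointly, or when a new expert may be inserted below the existing ones.
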